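# PDHOL from Equality and One Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polymorphic dependently typed higher-order logic (PDHOL) has a primitive dependent implication and undecidable type-checking. We determine what these two features contribute. Every PDHOL problem can be translated, without proof search, into the fragment whose only connective is equality and whose only type conversion is β. Type-checking in that fragment is decidable. The translation preserves and reflects provability once a single axiom is added, a form of Streicher's K that needs no identity types.

This axiom is not derivable without dependent implication, even if the undecidable type equality is kept. Hence dependent implication is not definable from equality, as had been conjectured. For a type family over an equationally specified index type, the axiom is derivable in that intermediate calculus exactly when all topological models of the equations have trivial fundamental groups. Finally, one particular subtype definition makes it derivable even in the fragment with decidable typing.

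## 1 Introduction

**Setting.** Higher-order logic can be built from equality alone [1], and its types are checked without proving anything. Its dependently typed extension DHOL [15] gives up both properties. Provably equal terms yield equal types, so type-checking is undecidable. Implication is primitive, because the well-formedness of G in F ⇒ G may rely on F.

Ranalter, Kaliszyk and Rabe [14] extend DHOL to PDHOL by adding shallow polymorphism, dependent type variables and subtype definitions. They accept undecidable typing as the cost of expressivity, and they state the belief that dependent implication cannot be defined from equality (see also [15,16]).

We ask what would be lost, in statements or in theorems, if both features were removed and the dependent types were kept. The usual passage from extensional to intensional type theory [4,13,21] does not answer this. It inserts casts along proofs of equality, and PDHOL has neither proof terms nor casts.

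**Outline and Contribution.** Sections 2 and 3 define two fragments of PDHOL. The fragment EQ omits dependent implication. The fragment DEC also restricts type equality to β-conversion.

Section 4 translates PDHOL to DEC and shows that the only loss is one axiom K: if no predicate on a type family separates two elements of the same fibre, then they are equal. Dependent type variables allow stating this as a single axiom.

Section 5 shows that EQ does not prove K, which confirms the belief above. It also shows that, over equational specifications of an index type, the exact obstruction is the fundamental group. For example, dependent implication is dispensable in the theory of a family indexed by a semilattice, but not in that of a family indexed by an abelian group.

Section 6 derives K in DEC from one subtype definition in the sense of [14]. The longer proofs are in the appendices. None of them relies on the translation of PDHOL to HOL.

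## 2 Syntax

We use the full language of [14], including dependent type variables.

| | | |
|---|---|---|
| T | ::= . ∣ T, a:ΠΔ.type ∣ T, c:ΠΔ.A ∣ T, ▷ΠΔ.F | theories |
| A, B | ::= a δ ∣ α t₁…tₙ ∣ Πx:A.B ∣ o | types |
| k | ::= λΞ.A | families |
| t, u, F, G | ::= c δ ∣ x ∣ λx:A.t ∣ t u ∣ t =_A u ∣ F ⇒ G | terms |

A *telescope* Ξ or Θ is a list of term variables, each of whose types may mention the earlier variables. A *parameter list* Δ may also contain type variables α:ΠΞ.type. A *context* Γ may further contain assumptions ▷F. A substitution δ supplies terms for term variables and families for type variables. Substitutions for telescopes are called *tuples*. Types are the families with empty Ξ, and an *expression* is a term or a family.

The symbols ⊤, ⊥, ¬, ∧, ∨, ⊃, ∀, ∃ denote the ordinary, non-dependent connectives, defined from equality as in [1]. In particular, ⊃ is different from ⇒.

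**Leibniz Equality of Tuples.** For tuples θ, θ′ for Θ we put

  θ ≈ θ′ := ∀P:ΠΘ.o. P θ ⊃ P θ′.

Corresponding components of θ and θ′ need not have equal types. Our axiom is

  **K**: Π(α:type)(α′:α→type). ∀x:α. ∀u,v:α′ x. (x,u) ≈ (x,v) ⊃ u = v,

where ≈ refers to the telescope z:α, w:α′ z.

*Example 1.* Let u, v, w be vectors of lengths l, m, n. The equation (u++v)++w = u++(v++w) is well-formed only after associativity of + has been proved. The formula

  ((l+m)+n, (u++v)++w) ≈ (l+(m+n), u++(v++w))

is well-formed without any proof. This replacement is easy because the mismatch occurs at the top of an equation. In general, mismatches also occur under binders and inside types.

## 3 Inference Systems

| Calculus | ⇒ | Equality of types |
|---|---|---|
| PDHOL | yes | congruence generated by provable equality of terms |
| EQ | no | as in PDHOL |
| DEC | no | β-convertibility |

For PDHOL we use the rules of [14] and fix those left implicit there as follows.

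- Equality is an equivalence and, modulo type equality ≡, a congruence for all constructors. It satisfies β and η, and a formula equal to a valid one is valid.
- Propositional and Boolean extensionality hold, and ⇒ has its introduction and elimination rules.
- Applied type variables obey the same congruence rule as type symbols.
- A family λΞ′.B has kind ΠΞ.type if B is a type over Ξ′ and ΠΞ′.o ≡ ΠΞ.o.
- Every rule for validity or type equality has the well-formedness of its conclusion as a premise.

Types may be empty.

EQ is obtained by deleting ⇒ and its rules. Its contexts still contain assumptions, and these may be used for type-checking.

DEC has the typing rules of EQ, but two well-formed types are equal only if they are β-convertible. Its validity rules are lookup, reflexivity, β-conversion of formulas, functional, propositional and Boolean extensionality, and *replacement*: from s =_A t and F[s] infer F[t], where F is a formula over x:A.

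Typing in DEC never refers to validity. It is decidable by confluence and normalization of β-reduction, as for LF [2]. We use weakening, substitution, subject reduction and uniqueness of types without comment. In particular, DEC ⊆ EQ ⊆ PDHOL.

All three calculi derive classical natural deduction for the defined connectives. In each of them ≈ is an equivalence relation, and it coincides with = on tuples of length one. Two further facts follow directly from its definition.

- *Leibniz:* if θ ≈ θ′, every formula over Θ that holds at θ holds at θ′.
- *Pushforward:* if θ ≈ θ′ and ξ is a tuple of terms over Θ, for a telescope independent of Θ, then ξ[θ] ≈ ξ[θ′].

**Proposition 1.** *PDHOL proves K.*

*Proof.* Apply (x,u) ≈ (x,v) to P := λz.λw. (z = x ⇒ w = u). ∎

## 4 Translating PDHOL to DEC

**Overview.** Since casts are unavailable, we translate a PDHOL expression E to a *formula* E ⇓ e, read "E has the value e". Where PDHOL converts a term to another type, this formula says that a matching element of that type exists. Writing it requires quantifiers over types and an equality between terms of different types. We define both first.

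We may assume that contexts contain no type variables, since any context can be moved into the theory without affecting derivability.

**Auxiliary Notations.** For a telescope Ξ = y₁:B₁, y₂:B₂, … over Θ, let ΠΘ.Ξ be the telescope f₁:ΠΘ.B₁, f₂:ΠΘ.B₂[f₁Θ], …. Abstraction and application of tuples are componentwise.

A *former* φ is a symbol of the theory or one of o, Π and =. Each former has a parameter list Δ_φ. For the last three these are the empty list, (α:type, α′:α→type) and (α:type, x:α, y:α). Every type is then of the form φ δ.

The *skeleton* of a type φ δ is φ(τ₁,…,τₙ), where the τⱼ are the skeletons of the bodies of the families in δ. The skeleton of a term is that of its type. The skeleton of λΞ.B lists those of B and of the types in Ξ. Skeletons are invariant under ≡ and under term substitution, and they are computed by simple type inference.

By recursion on τ we define a telescope Par_τ and a *generic type* Gen_τ over it. Given a parameter list Δ and a skeleton for each of its type variables, form a telescope Δ* and a substitution g for Δ over Δ*, from left to right:

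| Entry of Δ | Contribution to Δ* | Value of g |
|---|---|---|
| x:A | x:A[g] | x |
| α:ΠΞ.type, with skeleton σ | q:ΠΞ[g].Par_σ | λΞ[g].Gen_σ(qΞ) |

For τ = φ(τ₁,…,τₙ) put Par_τ := Δ_φ* and Gen_τ := φ g.

Conversely, let ⌜δ⌝ be the tuple obtained from δ by keeping the terms and replacing each family λΞ.B by λΞ.⌜B⌝. Put ⌜φ δ⌝ := ⌜δ⌝ for types. Induction on skeletons shows that ⌜δ⌝ is a tuple for Δ*, and that

  g(⌜δ⌝) ≡ δ and Gen_τ(⌜A⌝) ≡ A.  (1)

The operation ⌜·⌝ respects ≡ and commutes with term substitution.

*Example 2.* Let b:i→type. For the skeleton of Πx:i. b t, the parameter telescope is q:i→i and the generic type is Πx:i. b (q x).

We can now quantify over types of a fixed skeleton: "for some type A" abbreviates ∃Par_τ, with Gen_τ in place of A. In the same way we quantify over terms of unspecified type, over substitutions (using Δ*), over families of kind ΠΞ.type (using ΠΞ.Par_τ), and over families λΞ.B of unspecified kind (using the type ΠΞ.B). The phrase "for some e *over* Ξ" means that ΠΞ is applied to the quantified telescope. By (1), these quantifiers can be instantiated with any expression of the right skeleton in any formula that respects conversion. All formulas below do.

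Finally, for expressions of the same skeleton we define a formula e ∼ e′:

| Expressions | e ∼ e′ |
|---|---|
| types A, A′ | ⌜A⌝ ≈ ⌜A′⌝ |
| terms t:A, t′:A′ | (⌜A⌝,t) ≈ (⌜A′⌝,t′) |
| families k, k′ with first domains A, A′ | A ∼ A′ ∧ ∀x:A. ∀x′:A′. x ∼ x′ ⊃ k x ∼ k′ x′ |

Substitutions are compared componentwise.

**Formal Definition.** Let E be a PDHOL expression, of which we only assume that it is simply typed by skeletons. Let ρ assign well-formed terms of the right skeletons to its free variables, and let e be a well-formed expression with the skeleton of E. We define E ⇓_ρ e by recursion on E, omitting ρ when it does not change.

| E | E ⇓ e |
|---|---|
| x | e ∼ ρ(x) |
| φ E₁…Eₙ | for some substitution δ for Δ_φ: each Eⱼ ⇓ δⱼ, and e ∼ φ δ |
| E₁ E₂ | for some function f and some u in its domain: E₁ ⇓ f, E₂ ⇓ u and e ∼ f u |
| λx:A.E₁ | A ⇓ dom(e) and ∀y:dom(e). E₁ ⇓_{ρ[x:=y]} e y |
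| F ⇒ G | (F ⇓ ⊥ ∧ e) ∨ (F ⇓ ⊤ ∧ G ⇓ e) |

The fourth clause covers functions and families. If the theory, ρ and e are well-formed in DEC, then so is this formula. We put

  F° := (F ⇓ ⊤),

where ρ is the identity.

*Example 3.* Let f:Πz:i. b z. The translation of x = y ⇒ f x =_{b x} f y simplifies, using K, to

  x = y ⊃ ∃v:b x. (x,v) ≈ (y, f y) ∧ f x = v.

**Properties of the Translation.**

**Theorem 1 (Conservativity).** *Let L be DEC or EQ, and let T, Γ and F be well-formed in L. Then Γ ⊢_T F holds in PDHOL if and only if it holds in L+K.*

**Theorem 2 (Elimination).**

*(a) Let T and Γ be well-formed in DEC, and let F be a PDHOL formula over them. Then F° is a DEC formula over them, and PDHOL proves F = F°.*

*(b) From any well-formed PDHOL theory T one can compute, without proof search, a DEC theory T° that has the symbols of T and some auxiliary constants. For every closed formula F over T, with F° formed over T°,*

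  *⊢_T F in PDHOL if and only if ⊢_{T°} F° in DEC+K.*

Both theorems are proved in Appendix A. The main difficulty is λ-abstraction. If a body has a value for each argument, we need one function that collects these values, and no choice or description principle is available.

The proof obligations that arise when type-checking F do not disappear. They become part of proving F°.

## 5 Definability of Dependent Implication

By Theorem 1, dependent implication is dispensable in a theory exactly when EQ proves the instances of K there. We determine when this happens for equationally specified index types.

Let Σ be a finite set of identities in finitely many operations. The theory T_Σ declares a type i, the operations on i, the identities as axioms, and a family b:i→type. Write K(i,b) for the instance of K at this family. A *topological Σ-algebra* is a topological space with continuous operations that satisfy Σ.

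**Theorem 3 (Homotopy Criterion).** *The following are equivalent.*

1. *Every closed EQ formula over T_Σ that is provable in PDHOL is provable in EQ.*
2. *EQ proves K(i,b) over T_Σ.*
3. *Every topological Σ-algebra has trivial fundamental group at every point.*

The implication 1⇒2 follows from Proposition 1. Appendix B proves 2⇒1 and 3⇒2, and Appendix C proves 2⇒3.

In the model for 2⇒3, the family b resembles the universal cover of the index space. Every predicate on b is invariant under travelling around a loop, so it cannot separate the points of a fibre. The predicate in Proposition 1 inspects a single fibre and lacks this invariance.

**Corollary 1 (Non-Definability).** *No translation from PDHOL to EQ preserves provability and leaves the theories and formulas of EQ unchanged. This holds already for monomorphic DHOL.*

*Proof.* Take no operations and no identities. The circle violates condition 3. Hence K(i,b) is an EQ formula that is provable in PDHOL but not in EQ. ∎

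*Example 4.* The circle also shows that the axioms of abelian groups do not satisfy the criterion. A semilattice operation does, and so does a majority operation, that is, one with m(x,x,y) = m(x,y,x) = m(y,x,x) = x. The calculations are at the end of Appendix B.

## 6 Subtype Definitions

A subtype definition a := λΔ. A|p in [14] requires a proof of ∃v:A. p v. It introduces a type a, functions Abs:A→a and Rep:a→A, and an axiom that includes p (Rep u). All of these take the parameters Δ, which may contain term variables. Consider

  pick := λ(α:type)(d:α)(S:α→o). α | λv. ((∃w. S w) ⊃ S v).

The proof obligation holds, with d as the witness when S is empty. The generated declarations are well-formed in DEC if their connectives are read as the ordinary ones, which is equivalent in PDHOL.

**Theorem 4 (K from a Subtype Definition).** *In any DEC theory containing pick, DEC proves all instances of K. Hence, if T begins with pick, K can be omitted from Theorems 1 and 2(b).*

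*Proof.* Put ε α d S := Rep α d S (Abs α d S d). This element satisfies S whenever S is non-empty. For a family B over A define

  S_z := λp:B z→o. ∃w,w′:B z. (z,w) ≈ (z,w′) ∧ w ≠ w′ ∧ p = (λv. v = w),

  P := λz:A. ε (B z→o) (λv.⊥) S_z.

Suppose that K fails at x. Then S_x is non-empty, so P x = (λv. v = w) for some w ≠ w′ with (x,w) ≈ (x,w′). From P x w we obtain P x w′, a contradiction. ∎

The same proof applies to any polymorphic choice operator. It uses polymorphism essentially, because ε is instantiated with a type that depends on the bound variable z.

## 7 Conclusion and Related Work

**Summary.** Relative to DEC, dependent implication and undecidable type equality together contribute exactly the axiom K. The axiom is independent of EQ, and over the theories T_Σ its derivability in EQ is governed by fundamental groups. One subtype definition makes it derivable in DEC.

**Related Work.** The non-definability of dependent implication is asserted or conjectured in [14–16]. We know of no earlier proof of it, and of no earlier elimination theorem for DHOL.

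The closest precursor of Theorem 1 is Hofmann's theorem [4] that extensional type theory is conservative over intensional type theory with functional extensionality and uniqueness of identity proofs. It was made syntactic by Oury [13] and by Winterhalter, Sozeau and Tabareau [21], and recast as a Morita equivalence by Kapulkin and Li [7]. From this line of work we take the idea of identifying expressions up to a heterogeneous equality, in the style of McBride [8]. Those results rely on identity types and their eliminator. Our target has neither, so we replace casts by existential statements and prove that these can be made uniform (Lemma 4). As a result, our translation takes a formula as input where those of [13,21] take a derivation.

Axiom K is due to Streicher [18], and its equivalence with injectivity of dependent pairing is well known in type theory. Hofmann and Streicher [6] refute it with the groupoid model, which inspires Appendix C. Their model also refutes equality reflection, whereas ours must validate the extensional type equality of EQ. Hedberg [3] derives K from decidable equality by selecting canonical identity proofs. Theorem 4 is similar in spirit, while Corollary 1 shows that classical logic alone does not suffice here.

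Taylor [19] determined which laws a set of identities forces on the homotopy groups of its topological models. Condition 3 and the group calculations in Appendix B belong to that theory. To our knowledge, Wärn and Opršal have observed in homotopy type theory that a semilattice or a majority operation, respectively, forces a type to be a set [20]. Our contribution is the equivalence of Taylor's condition with derivability in EQ. The spaces in Appendix C are a variant of Spanier's quasi-topologies [17].

**Future Work.** We have not optimized the size of the translation or evaluated it with provers. It may allow native calculi such as that of [11] to avoid proof obligations for typing. We also leave open the analogue of Theorem 3 for DEC.

## References

1. P. B. Andrews. *An Introduction to Mathematical Logic and Type Theory*. 2nd ed., Kluwer, 2002.
2. R. Harper, F. Honsell, G. Plotkin. A framework for defining logics. *J. ACM* 40, 1993.
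3. M. Hedberg. A coherence theorem for Martin-Löf's type theory. *J. Funct. Program.* 8, 1998.
4. M. Hofmann. *Extensional Concepts in Intensional Type Theory*. PhD thesis, Edinburgh, 1995.
5. M. Hofmann. Syntax and semantics of dependent types. In *Semantics and Logics of Computation*, CUP, 1997.
6. M. Hofmann, T. Streicher. The groupoid interpretation of type theory. In *Twenty-Five Years of Constructive Type Theory*, OUP, 1998.
7. K. Kapulkin, Y. Li. Extensional concepts in intensional type theory, revisited. arXiv:2310.05706.
8. C. McBride. *Dependently Typed Functional Programs and their Proofs*. PhD thesis, Edinburgh, 1999.
9. J. P. May. *Simplicial Objects in Algebraic Topology*. Van Nostrand, 1967.
10. J. Milnor. The geometric realization of a semi-simplicial complex. *Ann. of Math.* 65, 1957.
11. J. Niederhauser, C. E. Brown, C. Kaliszyk. Tableaux for automated reasoning in dependently-typed higher-order logic. arXiv:2410.14232.
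12. P. Dybjer. Internal type theory. *TYPES 1995*.
13. N. Oury. Extensionality in the calculus of constructions. *TPHOLs 2005*.
14. R. Ranalter, C. Kaliszyk, F. Rabe. Polymorphism meets DHOL. arXiv:2605.00295; *FSCD 2026*.
15. C. Rothgang, F. Rabe, C. Benzmüller. Theorem proving in dependently-typed higher-order logic. *CADE 2023*; arXiv:2305.15382.
16. C. Rothgang, F. Rabe. Subtyping in DHOL. arXiv:2507.02855.
17. E. Spanier. Quasi-topologies. *Duke Math. J.* 30, 1963.
18. T. Streicher. *Investigations into Intensional Type Theory*. Habilitation thesis, Munich, 1993.
19. W. Taylor. Varieties obeying homotopy laws. *Canad. J. Math.* 29, 1977.
20. M. Escardó and contributors. *TypeTopology*. Agda development.
21. T. Winterhalter, M. Sozeau, N. Tabareau. Eliminating reflection from type theory. *CPP 2019*.

## A Conservativity and Elimination

Let L be DEC+K, EQ+K or PDHOL, and let T be an L-theory. The lemmas below are schemas of theorems of L. We argue inside L, with inductions on syntax at the meta-level. For expressions over a telescope Ξ, *pointwise* means under ∀Ξ.

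### A.1 Heterogeneous equality

**Lemma 1.** *Let Ξ be a telescope over Θ.*

*(a) If (θ,ξ) ≈ (θ,ξ′), then ξ ≈ ξ′ as tuples for Ξ[θ].*

*(b) If q, q′ are tuples for ΠΘ.Ξ and ∀Θ. qΘ ≈ q′Θ, then q ≈ q′.*

*Proof.* (a) We remove one variable at a time, so assume Θ = x:A. Let s(x,ξ) := λζ. ξ ≈ ζ, a term of type ΠΞ.o. Pushforward gives (θ,s(θ,ξ)) ≈ (θ,s(θ,ξ′)). By K for the family λx.ΠΞ.o we get s(θ,ξ) = s(θ,ξ′). Apply both sides to ξ′.

(b) We use induction on the length of Ξ. Write q = (f,r) and q′ = (f′,r′), where f and f′ are the first components. Pushforward and functional extensionality give f = f′. The claim, with r′ universally quantified, is a formula in f′. By replacement we may therefore assume that f′ is f. Then (a) gives ∀Θ. rΘ ≈ r′Θ. Hence r ≈ r′ by induction, and (f,r) ≈ (f,r′). ∎

**Lemma 2.**

*(a) The relation ∼ is an equivalence. Related terms have related types, and terms of the same type are related iff they are equal.*

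*(b) (Transport) Let t:A and B be over Ξ, with A ∼ B pointwise. Then there is u:B over Ξ with t ∼ u pointwise.*

*(c) For substitutions for a parameter list Δ, δ ∼ δ′ holds iff ⌜δ⌝ ≈ ⌜δ′⌝. In that case e[δ] ∼ e[δ′] for every expression e over Δ.*

*(d) Two functions of the same skeleton are related iff their domains are related and they map related arguments to related values.*

*Proof.* For types and terms, (a) follows from pushforward and Lemma 1(a).

(b) Lemma 1(b) gives λΞ.⌜A⌝ ≈ λΞ.⌜B⌝. The formula

  ∃h:ΠΞ.Gen_τ(qΞ). ∀Ξ. (⌜A⌝,t) ≈ (qΞ, hΞ)

holds at q = λΞ.⌜A⌝, with witness λΞ.t. By Leibniz it holds at q = λΞ.⌜B⌝. Take u := hΞ.

Now (a) follows for families by induction on their arity. Reflexivity uses that related arguments of the same type are equal. Transitivity uses (b) to find an argument for the middle family.

(c) Suppose ⌜δ⌝ ≈ ⌜δ′⌝. The formula e[δ] ∼ e[g(d)] holds at d = ⌜δ⌝, hence at d = ⌜δ′⌝. Taking the variables of Δ for e gives δ ∼ δ′.

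For the converse we use induction on Δ. Write δ = (δ₀,e) and δ′ = (δ₀′,e′), and let C be the type or kind of the last variable. The statement

  every e′:C[g(d)] with e ∼ e′ satisfies (⌜δ₀⌝,⌜e⌝) ≈ (d,⌜e′⌝)

is a formula in d. Since ⌜δ₀⌝ ≈ ⌜δ₀′⌝ by induction, it suffices to prove it at d = ⌜δ₀⌝. There e and e′ have the same type or kind. For terms we use (a). For families λΞ.B and λΞ.B′ we have B ∼ B′ pointwise and use Lemma 1(b).

(d) Let f:Πx:A.B and f′:Πx:A′.B′. If f ∼ f′, their types are related, so (c) gives A ∼ A′ and λx.B ∼ λx.B′. Now apply (c) to the term h x over the parameter list (α, α′, h:Πy:α.α′ y, x:α).

Conversely, the stated condition gives A ∼ A′ and λx.B ∼ λx.B′, so the two function types are related by (c). Transport f′ to some f″ with the type of f. Given x:A, transport it to x′:A′. Then f x ∼ f′ x′ ∼ f″ x, so f x = f″ x. Hence f = f″ ∼ f′. ∎

### A.2 Values

**Lemma 3.**

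*(a) If E ⇓_ρ e and ρ ∼ ρ′, then E ⇓_{ρ′} e′ holds iff e ∼ e′.*

*(b) If U ⇓_ρ u, then E[U/x] ⇓_ρ e holds iff E ⇓_{ρ[x:=u]} e.*

*(c) Let e be well-formed in an L-context, which may contain type variables, and let γ be an L-substitution for that context. If D ⇓_ρ γ componentwise, then e[D] ⇓_ρ e[γ]. In particular, e ⇓ e for closed e.*

*Proof.* (a) We use induction on E. The variable case is Lemma 2(a). For formers and applications, any two lists of witnesses are related by induction, so their results are related by Lemma 2(c,d). Conversely, witnesses for ρ also serve for ρ′.

For abstractions, any two values have related domains and map related arguments to related values, so they are related. Conversely, let e ∼ e′. Given an argument y′ of e′, transport it to an argument y of e, and apply the induction hypothesis to e y ∼ e′ y′.

For F ⇒ G, the induction hypothesis shows that F has at most one of the values ⊤ and ⊥, and the same one under ρ and ρ′. So the same disjunct applies under both.

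(b) We use induction on E. The case E = x is (a).

(c) We use induction on e. Term variables are covered by the hypothesis. For formers and applications, the arguments of e[γ] are the witnesses. For abstractions, extend D, γ and ρ by the bound variable.

For e = α t₁…tₙ, let D(α) = λΞ.B. The hypothesis says that B has the value e[γ] when the variables of Ξ are assigned the tⱼ[γ]. By induction tⱼ[D] ⇓ tⱼ[γ], so (b) applies.

The case F ⇒ G arises only for L = PDHOL. If F[γ] is false, the first disjunct holds. If it is true, then γ satisfies the assumption ▷F, and the induction hypothesis applies to G. ∎

Lemmas 2(c) and 3(a) turn the clause for the former Π into

  Πx:A.B ⇓_ρ Πy:A₀.B₀ iff A ⇓_ρ A₀ and ∀y:A₀. B ⇓_{ρ[x:=y]} B₀.  (2)

**Lemma 4 (Uniformity).** *Let ρ consist of terms over a telescope Ξ. If E has a value under ρ pointwise, then there is an e over Ξ such that E ⇓_ρ e pointwise.*

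*Proof.* We first extend transport to families.

(∗) Let C be a type or kind and e an expression, both over Ξ. If pointwise there is an e′:C with e ∼ e′, then there is such an e′ over Ξ.

If C is a type, this is Lemma 2(b). If C is the kind type, take e itself. Now let C = Πx′:A′.C′, and let A be the first domain of e. Since A ∼ A′ pointwise, transport gives u:A over Ξ, x′:A′ with u ∼ x′. Pointwise, e u is related to a family of kind C′. By induction on the kind there is k:C′ over Ξ, x′ with e u ∼ k. Any x:A with x ∼ x′ equals u, so e ∼ λx′.k. This proves (∗).

We now use induction on E.

*Variable.* Take ρ(x).

*Former.* By induction, the arguments Eⱼ have values eⱼ over Ξ. We build, from left to right, a substitution δ over Ξ with δⱼ ∼ eⱼ. Suppose that δ_{<j} has been built, and let C be the type or kind of the j-th parameter. Pointwise there is a witness δ′ for the clause of E. By Lemma 3(a), δ′_{<j} ∼ δ_{<j} and δ′ⱼ ∼ eⱼ. The formula "some e′:C[g(d)] is related to eⱼ" therefore holds at ⌜δ′_{<j}⌝. By Lemma 2(c) and Leibniz it holds at ⌜δ_{<j}⌝. Now (∗) provides δⱼ. Finally take e := φ δ.

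*Application.* By induction the two parts have values f and u over Ξ. The type of u is pointwise related to the domain of f. Transport u to that domain and apply f.

*Abstraction λx:A.E₁.* By induction A has a value A₀ over Ξ. Pointwise, each y:A₀ can be transported to the domain of a value of E. By Lemma 3(a), E₁ thus has a value under ρ[x:=y]. The induction hypothesis for the telescope Ξ, y:A₀ gives e₁. Take λy:A₀.e₁.

*Implication.* Take for e the formula E ⇓_ρ ⊤, which is a Boolean term over Ξ. Pointwise, E has exactly one of the values ⊤ and ⊥, and e equals that value. ∎

### A.3 Interpreting PDHOL derivations

Say that ρ *fits* a PDHOL context Γ if A evaluates to the type of ρ(x) for every x:A in Γ, and every assumption of Γ evaluates to ⊤.

**Lemma 5.** *If PDHOL derives a judgment in the left column over T and Γ, then L proves the right column for all ρ that fit Γ.*

| Judgment | Statement |
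|---|---|
| A is a type | A has a value |
| t:A | t ⇓ t₀ and A ⇓ A₀ for some t₀:A₀ |
| δ is a substitution for an initial part of a parameter list of T | δ ⇓ γ for some L-substitution γ for it |
| A ≡ B | A and B have a common value |
| F is valid | F ⇓ ⊤ |

*Proof.* We use induction on the derivation and apply Lemma 3(a) tacitly.

*Substitutions.* Suppose δ ⇓ γ. If the next component is a term of type C[δ], then C[δ] ⇓ C[γ] by Lemma 3(c). So the value of the term can be transported to C[γ].

If the next component is a family λΞ′.B of kind ΠΞ[δ].type, then ΠΞ′.o ⇓ ΠΞ[γ].o by induction and Lemma 3(c). By (2), the variables of Ξ[γ] fit Ξ′. Hence B has a value pointwise over Ξ[γ]. Lemma 4 gives a value B₀ over Ξ[γ], and we extend γ by λΞ[γ].B₀.

*Lookup.* Variables and assumptions are covered by the fitting condition. For symbols, a δ ⇓ a γ and c δ ⇓ c γ, and Lemma 3(c) treats the type of c δ. For an axiom F, the same lemma gives F[δ] ⇓ F[γ], and L proves F[γ].

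*Typing.* The case of o and the conversion rule are immediate. For Π and λ, the body has a value for every element of a value of the domain. Lemma 4 and (2) then give the claim. For application, transport the value of the argument to the domain of the value of the function. The result type is treated by (2) and Lemma 3(b). For an equation, transport the values of both sides to one value of their type. For F ⇒ G, either F ⇓ ⊥, or else ρ fits Γ,▷F and G has a value.

*Equalities.* By Lemma 2(a), a well-formed equation evaluates to ⊤ iff its sides have a common value. This gives the equivalence rules and the rewriting of valid formulas. Each clause for ⇓ refers to the immediate subexpressions only through their values. This gives all congruence rules for terms and types. The rule β follows from Lemma 3(b). For η, if t ⇓ f, then t x has the value f y under ρ[x:=y], so λx:A. t x ⇓ f.

*Booleans.* Every well-formed formula has exactly one of the values ⊤ and ⊥, and these two formulas evaluate to themselves. Propositional and Boolean extensionality and the two rules for ⇒ follow by case distinction. ∎

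*Proof of Theorem 1.* One direction follows from Proposition 1. For the other, move Γ into T and work in L+K. Lemma 5 gives F ⇓ ⊤, and Lemma 3(c) gives F ⇓ F. By Lemmas 3(a) and 2(a), F = ⊤. ∎

*Proof of Theorem 2.* (a) Move Γ into T and take L = PDHOL. Then F ⇓ F by Lemma 3(c). By Lemma 3(a), F ⇓ ⊤ is equivalent to F.

(b) First, in PDHOL A ∼ B implies A ≡ B. Indeed, tuples related by ≈ have equal first components. After identifying these by conversion and congruence, Lemma 1(a) applies to the remaining components. So ⌜A⌝ and ⌜B⌝ are componentwise equal, and (1) gives A ≡ B.

Keep the longest initial segment of T that is well-formed in DEC. Process the remaining declarations in order, each from left to right. Let A be the next type that is assigned to a constant or to a variable in a parameter list or kind. Let Δ list the variables in scope, which have already been processed. Treating these as symbols, form the skeleton τ of A and the telescope Par_τ. Insert fresh constants c⃗ with parameters Δ, forming a tuple for Par_τ, together with the axiom

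  ΠΔ. A ⇓ Gen_τ(c⃗ Δ).

Then replace A by Gen_τ(c⃗ Δ). When the body F of an axiom is reached, replace it by F°. The resulting theory T° is well-formed in DEC, and its construction involves no proof search.

In PDHOL each inserted axiom is equivalent to A ∼ Gen_τ(c⃗ Δ), by Lemma 3. So types are replaced by equal types, and by (a) axioms are replaced by equivalent ones. The insertions are conservative: substituting ⌜A⌝[δ] for c⃗ δ makes the new axioms provable. Hence T and T° have the same PDHOL theorems in the language of T. Now apply (a) and Theorem 1 to T°. ∎

## B Deriving K from Identities

*Proof of Theorem 3, 2⇒1.* By Theorem 1 it suffices to derive in EQ all instances of K over T_Σ, in any context without type variables. We show more generally that, for every type B over a telescope Θ, (θ,u) ≈ (θ,v) implies u = v. We use induction on the skeleton of B.

If B is o or i, push forward to the last component. If B is b t, push forward to (t[θ],u) ≈ (t[θ],v) and use K(i,b).

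Let B be Πy:C.D, and let y:C[θ]. By Leibniz there is y′:C[θ] with (θ,u,y) ≈ (θ,v,y′). Pushforward gives (θ,y) ≈ (θ,y′), so y = y′ by induction. Pushforward then gives (θ,y,u y) ≈ (θ,y,v y), so u y = v y by induction. Hence u = v. ∎

*Proof of Theorem 3, 3⇒2.* Call an algebraic term *idempotent* if Σ proves it equal to x when all its variables are replaced by x. Let H be the group with a generator [t] for each idempotent term t(z,x) modulo Σ, and with a relation

  [s(z,z,x)] = [s(z,x,x)]·[s(x,z,x)]  (3)

for each idempotent term s(y₁,y₂,x).

*Step 1: H is trivial.* Apply the free Σ-algebra functor in each dimension to the simplicial circle Δ¹/∂Δ¹. The result is a countable simplicial Σ-algebra. Geometric realization preserves finite products of countable simplicial sets [10], so the realization is a topological Σ-algebra.

The vertices, edges and triangles are the terms modulo Σ in the variables x, in z,x and in y₁,y₂,x, respectively. Both endpoints of an edge t are t(x,x). Hence the component of the vertex x has one vertex, and its edges and triangles are the idempotent terms. The faces d₀, d₁, d₂ of s are s(z,x,x), s(z,z,x) and s(x,z,x). The fundamental group of a simplicial set with one vertex is generated by the edges, subject to d₁s = d₀s·d₂s (see [9]). So this group is H, and it is trivial by condition 3.

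Thus [z] = 1 follows from finitely many relations (3). Let 𝒯 be a finite set of representatives for the generators involved, including z.

*Step 2: permutations of the fibre.* We work in EQ. Assume (x,u) ≈ (x,v), where u,v:b x. Write Rel(A,B) for A→B→o, 1 for the identity relation and ∘ for composition. Consider the telescope

  Θ := z:i, (r_t : Rel(b (t(z,x)), b x))_{t∈𝒯}.

Since each t is idempotent, (x,1,…,1) is a tuple for Θ. The following formula in z:i, w:b z holds at (x,u):

  ∃r⃗. (x,1,…,1) ≈ (z,r⃗) ∧ r_z w u.

Here r_z is the component indexed by the term z ∈ 𝒯. By Leibniz the formula holds at (x,v). So we obtain relations r⃗ on b x with

  (x,1,…,1) ≈ (x,r⃗) and r_z v u.  (4)

Being the graph of a bijection is expressed by a formula over Θ. By (4), every r_t is therefore the graph of a permutation of b x.

*Step 3: the permutations satisfy (3).* Let s give one of the chosen relations. Let t₀, t₁, t₂ ∈ 𝒯 represent s(z,x,x), s(z,z,x), s(x,z,x). Put C(y₁,y₂) := b (s(y₁,y₂,x)) and

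  Ξ_z := y:i, d:Rel(C(z,z),C(z,y)), e:Rel(C(x,z),C(x,y)).

By the identities Σ, the following formula over Θ is well-formed in EQ, where ≈ refers to Ξ_z:

  ∃d:Rel(C(z,z),C(z,x)). (z,1,1) ≈ (x,d,r_{t₂}) ∧ r_{t₁} = r_{t₀}∘d.

It holds at (x,1,…,1), with d = 1. By (4) it holds at (x,r⃗). In Ξ_x the variables d and e have the same type, so d = e is a formula over Ξ_x. That formula holds at (x,1,1), hence at (x,d,r_{t₂}). Therefore r_{t₁} = r_{t₀}∘r_{t₂}.

Graphs of permutations provably satisfy the group laws. The finite derivation of [z] = 1 thus yields r_z = 1, and (4) gives v = u. ∎

For Example 4, a majority operation gives [z] = [x]·[x] with s = m(y₁,y₂,x), and [x] = 1 follows from s = x. For a semilattice, s = y₁∨y₂∨x gives [z∨x] = [z∨x]², so [z∨x] = 1. Then s = y₁∨y₂ gives [z] = 1. In both cases Steps 2 and 3 apply.

## C A Topological Countermodel

We prove 2⇒3 of Theorem 3. Let X be a topological Σ-algebra with π₁(X,x₀) ≠ 1. We construct a model of EQ and T_Σ in which K(i,b) is false.

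### C.1 Contexts, types and terms

A *space* is a set Y with a collection of maps Iⁿ→Y, called *plots*, where I = [0,1] and n ≥ 0. The plots must include the constant maps and be closed under precomposition with continuous maps between cubes. A map is *smooth* if it preserves plots. Topological spaces carry their continuous plots, and products carry the componentwise plots.

The groupoid πY has the points of Y as objects. It is generated by arrows [p;a,a′]: p(a)→p(a′), for plots p and points a, a′ of the cube. The relations are

  [p;a′,a″]∘[p;a,a′] = [p;a,a″] and [p∘h;a,a′] = [p;h(a),h(a′)].

Smooth maps induce functors between these groupoids.

- A *context* is a space Γ with a set of *marked* arrows of πΓ that includes the identities. Morphisms are smooth maps that preserve marks.
- A *type* over Γ is a functor A from πΓ to spaces. We write ℓ·x for A(ℓ)(x).
- The context Γ.A has the points (γ,x) with x ∈ A(γ). A map a ↦ (p(a),ξ(a)) is a plot if p is a plot and a ↦ [p;a,a₀]·ξ(a) is a plot of A(p(a₀)). This does not depend on a₀. An arrow (γ,x)→(γ′,x′) is marked if its image ℓ in πΓ is marked and ℓ·x = x′.
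- A *term* of A is a family t(γ) ∈ A(γ) that is *smooth*, meaning that γ ↦ (γ,t(γ)) is smooth, and *invariant*, meaning that ℓ·t(γ) = t(γ′) for every marked ℓ:γ→γ′.

Substitution is composition. Unfolding the definitions shows that a morphism into Γ.A is the same as a morphism σ into Γ together with a term of A∘σ. So we have a category with families [12]. Its terms are determined by their values at points.

### C.2 Function types

Let A be a type over Γ, and let j_γ:A(γ)→Γ.A be the inclusion of a fibre. For a plot p of Γ and a point a₀, the map

  R_p: Iⁿ × A(p(a₀)) → Γ.A, (a,x) ↦ (p(a), [p;a₀,a]·x)

is smooth. Every plot of Γ.A factors through such a map.

For ℓ = [p;a₀,a], let the *lift* ℓ_x be the arrow [R_p(−,x);a₀,a]. Lifting respects the relations of πΓ. It therefore defines ℓ_x:(γ,x)→(γ′,ℓ·x) for all ℓ:γ→γ′, compatibly with composition. We need two properties.

- **(N)** For v:x→x′ in πA(γ), we have ℓ_{x′}∘j_γ(v) = j_{γ′}(ℓ·v)∘ℓ_x.
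- **(F)** Every arrow of π(Γ.A) has the form j_{γ′}(v)∘ℓ_x, where ℓ is its image in πΓ.

For generators, both properties compare two arrows with the same endpoints in a single plot R_p∘(id×q), where q is a plot of the fibre. Such arrows are equal by the defining relations. Property (N) extends to composites and inverses directly, and (F) then extends by (N).

Now let B be a type over Γ.A. Regard A(γ) as a context whose marked arrows are all the loops. Let Π(A,B)(γ) be the set of terms of B∘j_γ over that context. A map f from Iⁿ to this set is a plot if (a,x) ↦ f(a)(x) is a smooth family over Iⁿ×A(γ). Arrows act by

  (ℓ·f)(ℓ·x) := ℓ_x·f(x).

Here ℓ acts on A(γ) by an isomorphism of spaces, and by (N) the lifts act by a natural isomorphism of types. The action therefore preserves smoothness, invariance under loops, and plots. So Π(A,B) is a type over Γ. The construction commutes with substitution because fibres and lifts do.

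**Lemma 6.** *The equation f(γ)(x) = t(γ,x) defines a bijection between the terms f of Π(A,B) and the terms t of B.*

*Proof.* The family t is smooth iff each t∘R_p is smooth. By (N) and (F), the lifts identify B∘R_p with the pullback of B∘j_{p(a₀)} along the projection to A(p(a₀)). Under this identification, t∘R_p becomes

  (a,x) ↦ ([p;a,a₀]·f(p(a)))(x).

Hence t is smooth iff every f(γ) is smooth and f is smooth.

By (F), the marked arrows of Γ.A are exactly the arrows j_{γ′}(v)∘ℓ_x with ℓ marked and v a loop. Hence t is invariant iff every f(γ) is invariant under loops and f is invariant. ∎

### C.3 Booleans and the failure of K

Interpret o as the constant type {0,1} in which every map is a plot. Its terms are the functions that take equal values at the two ends of each marked arrow. Interpret s =_A t as the function that is 1 exactly where s(γ) = t(γ). This is a term, because s and t are invariant and arrows act by bijections. Interpret Γ,▷F as the subset where F is 1, with the plots that land in it. An arrow of this subspace is marked if its image in πΓ is marked. A formula is valid if it is constantly 1.

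Interpret i as the constant type X. Its terms are smooth maps to X that take equal values at the ends of marked arrows. The continuous operations of X act on these maps pointwise and satisfy Σ.

Let M(z) be the set of homotopy classes of paths from x₀ to z, with every map a plot. An arrow [p;a,a′] acts by appending the image under p of a path from a to a′. Cubes are simply connected, so this defines a functor on πX. Interpret b t as M∘π(t).

The usual interpretation of syntax in a category with families and function types [5] now applies. An equation is valid exactly when its two sides are the same term of the model. This validates the type equality of EQ and all rules for term equality. Propositional and Boolean extensionality hold point by point. The defined connectives have their truth tables, and ∀x:A.F holds at γ iff F holds at (γ,x) for all x ∈ A(γ). So every theorem of EQ over T_Σ is valid.

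Finally, let u ∈ M(x₀) be the trivial class and v a non-trivial one. Then v = ℓ·u for a loop ℓ in πX. Every element P of the type Πz:i. b z→o is invariant under loops, so

  P(x₀)(v) = (ℓ·P(x₀))(ℓ·u) = P(x₀)(u).

Hence (x₀,u) ≈ (x₀,v) is true although u ≠ v. So K(i,b) is not derivable in EQ. ∎
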